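# A Computational Separation of Simplicial from Discrete and Gaussian Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete, Gaussian, and simplicial diffusion all arise from the Wright-Fisher model. The first two accept an arbitrary mutation matrix, while the algorithms for the third require parent-independent mutation. We show that this gap cannot be closed in general. We construct a mutation matrix on $B$ letters, with polynomially bounded rates, whose Wright-Fisher diffusion encrypts its starting point. Started from a fair bit, the noisy state determines the bit with probability $1-o(1)$. Yet under the learning with errors (LWE) assumption, no polynomial-size network guesses it with probability above $1/2+o(1)$. Every efficiently simulable model of this one bit has a negative ELBO of $\omega(\log B)$, whereas discrete diffusion with the same matrix attains $\log 2$. Under subexponential LWE the negative ELBO is $B^{\Omega(1)}$, and the input to the sufficient-statistic parameterization costs $\exp(B^{\Omega(1)})$ to compute. We also show that $\exp(O(B\log B))$ time suffices for that computation.

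## 1 Introduction

Chandra et al. (2025) represent a token by a population of $\zeta$ letters that mutate with a rate matrix $\mathcal L$. They obtain three kinds of diffusion:

1. **Discrete:** $\zeta=1$.
2. **Gaussian:** $\zeta\to\infty$ without reproduction.
3. **Simplicial:** $\zeta\to\infty$ with reproduction.

Their practical results rest on the *evidence*, the normalized vector $\phi(x_t,t)_a\propto p(x_t\mid x_0=a,t)$. The **hollow parameterization** multiplies the network's output by $\phi$, which makes the three likelihoods comparable. The **sufficient-statistic parameterization** (SSP) gives the network $\phi$ as input, which lets one network serve all three domains.

In the simplicial case they assume parent-independent mutation, $\mathcal L=\psi(\mathbf 1\pi^T-I)$. This excludes structured matrices, such as those encoding similarity between amino acids or words. The Wright-Fisher diffusion exists for every $\mathcal L$, so one might expect better formulas to remove the assumption. We prove that the obstacle is computational.

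- We give an explicit $\mathcal L$ for which the evidence is hard to approximate on typical samples from the forward process (Thm. 4.1). The result holds throughout a ball of matrices, which contains irreducible reversible ones.
- We approximate the evidence for every $\mathcal L$ in time exponential in $B$, and show that this is optimal up to the power of $B$ in the exponent (Thm. 4.2 and Cor. 4.3).
- We show that no change of parameterization helps: every efficiently simulable reverse process has a poor ELBO (Thm. 5.1).

The data in our example are a single fair bit, and $\mathcal L$ contains no secret. Genetic drift generates a fresh hard instance in each run of the forward process.

## 2 Related work

**Comparing diffusion models.** Simplicial diffusion was developed by Avdeyev et al. (2023) and Benton et al. (2024), among others. With an exact denoiser, the likelihood does not depend on the noising process (Aharoni and Pfister, 2026; Casado Noguerales et al., 2026). Chen and Wang (2026) separate noising processes by the number of denoiser queries needed to sample. Gupta et al. (2024) and Song (2024) prove cryptographic hardness of posterior sampling and of score estimation. These lower bounds place the difficulty in the data distribution, and the noising process has a simple likelihood. Our example reverses these roles.

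**Likelihoods in population genetics.** Parent-independent mutation admits series formulas and exact simulation (Tavaré, 1984; Jenkins and Spanò, 2017). For general mutation there are importance samplers (Stephens and Donnelly, 2000), recursions of size $\zeta^{O(B)}$, and expansions at low mutation rates (Bhaskar et al., 2012; Burden and Griffiths, 2018). Finding a maximum-likelihood phylogeny is NP-hard in the worst case (Roch, 2006). We know of no earlier lower bound for data drawn from the Wright-Fisher model itself.

**Lattice problems over the reals.** Bruna et al. (2021) and Bogdanov et al. (2025) derive hardness of real-valued problems from lattice assumptions. The latter study short integer vectors near the kernel of a Gaussian matrix. Our Lemma A.3 is a reduction in this tradition. It combines the lossy-mode argument of Peikert and Waters (2008) with noise flooding (Goldwasser et al., 2010). Our main new step is to make a fixed, neutral, time-homogeneous population process generate the hard instance.

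## 3 Background and Motivation

### 3.1 Simplicial diffusion with general mutation

We measure time before any time dilation and treat distributions as row vectors. Write $\|\mathcal L\|=\max_a\sum_{a'\ne a}|\mathcal L_{aa'}|$. The Wright-Fisher diffusion $X_t$ has drift $X_t\mathcal L$ and covariance $\mathrm{diag}(X_t)-X_t^TX_t$. (We absorb a conventional factor $1/2$ into $\mathcal L$.) Its transition kernel is $P_t$, and a token $x_0$ starts it at the vertex $e_{x_0}$. We use two classical representations.

**The coalescent** (Kingman, 1982; Tavaré, 1984). Let $E_k$, $k\ge2$, be independent exponentials of rate $\binom k2$, and put $N_t=\min\{k\ge1:\sum_{j>k}E_j\le t\}$. Start $N_t$ lineages with i.i.d. letters from $X_0$. After time $t-\sum_{j>N_t}E_j$, a uniformly chosen lineage splits. Thereafter a period with $k$ lineages lasts $E_k$ and ends with another such split. Lineages mutate independently by $\mathcal L$. The letter frequencies converge to a sample of $X_t$.

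If $\mathcal L=0$, then $X_t$ puts $\mathrm{Dirichlet}(1,\dots,1)$ weights on the $N_t$ initial letters. Also $\mathbb EN_t\le1+2/t$, and $tN_t\to2$ in probability as $t\to0$. Coupling the initial letters gives

$$\mathrm{TV}\big(P_t(x,\cdot),P_t(x',\cdot)\big)\le(1+2/t)\,\|x-x'\|_1.\tag{1}$$

**The lookdown process** (Donnelly and Kurtz, 1996). Levels $1,2,\dots$ start with i.i.d. letters from $X_0$ and mutate independently. For each $i<j$, level $j$ copies level $i$ at rate 1. The limiting letter frequencies form the process $X$. At each fixed time $t$, the letters are i.i.d. from $X_t$ given $X_t$. The counts in the first $\zeta$ levels follow the Moran model of population size $\zeta$.

### 3.2 Challenges computing the evidence

Without reproduction, a population with counts $\nu$ has evidence

$$\phi_a\propto\prod_{a'}(e^{t\mathcal L})_{aa'}^{\nu_{a'}}.\tag{2}$$

In the Gaussian limit, $\phi$ is a softmax. Both are easy to compute. With reproduction, the likelihood is an average over an unobserved genealogy.

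**Model of computation.** A network is a randomized Boolean circuit. It may depend on $\mathcal L$ in any way, so training time is unrestricted. It reads a real vector $x$ at a precision $\ell$ of its choice, through stochastic rounding: $([x]_\ell)_a=2^{-\ell}\lfloor2^\ell x_a+\xi_a\rfloor$ for independent uniform $\xi_a\in[0,1)$. Input bits count toward its size.

**Assumption ($S$-hard LWE).** There are a polynomially bounded modulus $q\ge n^{413}$ and a distribution $\chi$ on $\mathbb Z\cap[-n,n]$ with the following property. Let $G\in\mathbb Z_q^{n\times n}$ be uniform and $s,e\sim\chi^n$. Circuits of size $S(n)=n^{\omega(1)}$ distinguish $(G,Gs+e)$ from uniform with advantage $o(1)$.

For $\chi$ a truncated discrete Gaussian of width $\Theta(\sqrt n)$, this is the standard normal form of LWE (Regev, 2009; Applebaum et al., 2009). *Subexponential LWE* is the case $S=2^{n^\gamma}$ for some $\gamma>0$.

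## 4 Separating the cost of the evidence

### 4.1 Separation result

**Theorem 4.1.** (Proof in App. A.1–A.5) *For each $n$ there is an explicit rate matrix $\mathcal L^*$ on $B=n^{\Theta(1)}$ letters, two of which are called $0$ and $1$, with $R=\|\mathcal L^*\|=n^{\Theta(1)}$, and a time $\tau=\Theta(1/n)$, such that the following holds. Let $\mathcal L$ be any rate matrix with $\|\mathcal L-\mathcal L^*\|\le1/R$, and let $x_0$ be uniform on $\{0,1\}$.*

*(a) **The bit is present.** A function of $X_\tau$ equals $x_0$ with probability $1-o(1)$.*

*(b) **The bit is hidden.** Under $S$-hard LWE, every circuit of size $S^c$ that reads $X_\tau$ outputs $x_0$ with probability at most $1/2+o(1)$. Here $c>0$ is an absolute constant.*

*The ball contains an irreducible reversible matrix.*

*Proof idea:* Each letter carries a counter that advances at rate $R$. The counter schedules three bursts of mutation, with genetic drift in between.

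In the first burst, every individual picks a label and an integer with the parity of $x_0$. Drift leaves about $3n$ families, whose integers form a secret vector $z$. In the second burst, every individual picks one of $n$ rows. Drift then gives each family a random mass in each row, which produces a matrix $A$. The third burst erases the integers and leaves frequencies proportional to the entries of $A$ and $Az$.

The observer thus sees a noisy, underdetermined linear system with a unique bounded integer solution. Under LWE, $A$ is indistinguishable from a matrix that nearly annihilates a short vector $u$ with odd entries. For such a matrix, $z$ and $z+u$ give almost the same observation but have opposite parities. $\square$

### 4.2 Application: the hollow and sufficient-statistic parameterizations

We first give an unconditional upper bound.

**Theorem 4.2.** (Proof in App. A.6) *Let $\|\mathcal L\|\le R$ with $R\ge1$, and let $t>0$ and $\eta\in(0,1)$. In time $(BR(t+1/t)/\eta)^{O(B)}$ one can compute from $X_t$ a vector $\hat\phi$ such that $\mathbb E\|\hat\phi-\phi(X_t,t)\|_2^2\le\eta$ for every starting letter.*

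For a fixed alphabet this is polynomial time. For growing alphabets the exponential dependence is necessary.

**Corollary 4.3.** (Proof in App. A.5) *In the setting of Thm. 4.1(b), and after decreasing $c$, no circuit of size $S^c$ can do any of the following.*

1. *Estimate $\phi_0/\phi_1$ at $X_\tau$ within a fixed constant factor, with probability $2/3$.*
2. *Achieve $\mathbb E\|\hat\phi-\phi(X_\tau,\tau)\|_2^2\le B^{-3}$.*
3. *Estimate $p(\nu\mid x_0=0)/p(\nu\mid x_0=1)$ within a fixed constant factor, with probability $2/3$, where $\nu$ is a sample of $\zeta$ individuals at time $\tau$ and $n^{412}\le\zeta\le n^{O(1)}$.*

Under subexponential LWE, the cost of the evidence for polynomially bounded parameters therefore lies between $\exp(B^{\Omega(1)})$ and $\exp(O(B\log B))$. Item 3 gives the same obstruction for coalescent likelihoods and finite Moran populations. Turning reproduction off reduces that problem to Eqn. 2.

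## 5 Separating the likelihoods

### 5.1 Separation result

A model might avoid $\phi$ by predicting the score or the reverse drift directly. We therefore let a model be any law $Q$ on $x_0$ and the noisy path, over a time interval containing $(0,\tau]$. If $P$ is the forward law, the expected negative ELBO is

$$\mathrm{NELBO}(Q)=\log2+\mathrm{KL}(P\,\|\,Q).$$

We require only that the reverse process can be run from $\tau$ to one earlier time $\tau_1$, defined in App. A.4. Call $Q$ *simulable* if there is a constant $C$ such that, for every $\eta\in(0,1)$, some circuit of size $(n/\eta)^C$ has the following property. On input $[x]_\ell$, for some $\ell\ge n$, its output is within total variation $\eta$ of the law of $[X_{\tau_1}]_n$ under $Q(\cdot\mid X_\tau=x)$. This need only hold on average over $x\sim P(X_\tau)$ and its rounding.

**Theorem 5.1.** (Proof in App. A.7) *In the setting of Thm. 4.1(b), every simulable model has*

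$$\mathrm{NELBO}(Q)=\Omega(\log S).$$

*This is $\omega(\log B)$, and under subexponential LWE it is $B^{\Omega(1)}$.*

*Proof idea:* At time $\tau_1$ the secret $z$ is still written in the letters. A model with ELBO gap $\Delta$ recovers it with probability $e^{-O(\Delta+1)}$. Candidates can be checked against $X_\tau$, so repeated runs would contradict Thm. 4.1. $\square$

### 5.2 Application: comparing losses

For discrete diffusion with the same $\mathcal L$, the exact reverse process is explicit and attains $\log2$. The same holds for Gaussian diffusion with any embedding that separates $0$ from $1$. Even a uniform guess over the alphabet costs only $\log B$. The best simulable simplicial model is worse than this guess by an unbounded factor. So a difference between ELBOs can be caused entirely by the cost of reversing the noise, and say nothing about how well the data were learned.

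## 6 Conclusion

Simplicial diffusion cannot efficiently support the full design space of discrete diffusion. Some restriction, such as parent-independent mutation or a small alphabet, is necessary.

Our polynomial exponents are large and unoptimized. The results rule out general methods, but do not show that any particular biological matrix is hard. Removing the hardness assumption would prove that $\#\mathrm P$ has no polynomial-size circuits, since counting the random strings of the sampler in App. A.8 gives a near-optimal test. We leave open the correct power of $B$ in the exponent, and whether hardness persists for symmetric $\mathcal L$ or at stationarity.

## A Theoretical results

Throughout, $n$ is large and "whp" means with probability $1-o(1)$. Fix

$$J=n^3,\quad Z=2n^{37},\quad T_1=\tfrac{2}{3n},\quad T_2=2n^{-5},\quad\rho=n^{14},\quad\delta=n^{-201},\quad h=n^{-412}.$$

### A.1 An ideal process with three bursts of mutation

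Define four alphabets:

$$\Sigma_0=\{0,1\},\quad\Sigma_1=[J]\times[Z],\quad\Sigma_2=\Sigma_1\times[n]\times\{0,1\},\quad\Sigma_3=([n]\times[J])\sqcup[n]\sqcup\{\star\}.$$

Let $\mathcal Z_b=\{z\in[Z]:z\equiv b\bmod2\}$. Three kernels connect these alphabets.

- $K_0$ sends $b$ to a uniform $(j,z)\in[J]\times\mathcal Z_b$.
- $K_1$ appends a uniform $(i,\sigma)\in[n]\times\{0,1\}$.
- $K_2$ sends $(j,z,i,1)$ to $(i,j)$ with probability $1/2$, to $i$ with probability $z/(2Z)$, and otherwise to $\star$. It sends $(j,z,i,0)$ to $\star$.

The *ideal process* starts at $e_bK_0$ and diffuses without mutation for time $T_1$, reaching $U$. It restarts at $UK_1$ and diffuses without mutation for time $T_2$, reaching $V$. Its output is $y=VK_2$.

The coalescent describes $y$ explicitly. There are $k=N_{T_1}$ founders, with i.i.d. letters $(j_r,z_r)$ and Dirichlet weights $w_r$. In the second period, $N_{T_2}$ lineages fall independently into cells $(r,i,\sigma)$ with probabilities $w_r/(2n)$. Given the cell counts $\nu$, the cell masses $V_{ri\sigma}$ are $\mathrm{Dirichlet}(\nu)$.

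Put $A_{ir}=V_{ri1}$ and $W_{ir}=V_{ri0}+V_{ri1}$. Then $y=Y(\mathbf j,A,z)$, where

$$Y_{(i,j)}=\frac12\sum_{r:j_r=j}A_{ir},\qquad Y_i=\frac{(Az)_i}{2Z},\tag{3}$$

and $\star$ has the remaining mass. The law of $(k,\mathbf j,A)$ does not depend on $b$. Given these variables, $z$ is uniform on $\mathcal Z_b^k$.

Call $F=(k,\mathbf j,w,\nu,W)$ *regular* if:

- $2n<k\le4n$, the labels $j_r$ are distinct, and every $w_r\ge n^{-3}$;
- $n^5/2\le N_{T_2}\le2n^5$, every cell count is positive, and every $W_{ir}\ge n^{-8}$.

**Lemma A.1.** *Whp $F$ is regular and every $A_{ir}\ge n^{-8}$. Given a regular $F$, the entries of $A$ are independent and have unimodal densities bounded by $\rho$.*

*Proof.* The bounds on $k$ and $N_{T_2}$ follow from $tN_t\to2$. Labels collide with probability at most $k^2/J=O(1/n)$. Since $\Pr(\mathrm{Beta}(1,m-1)<a)\le ma$, some $w_r$ is below $n^{-3}$ with probability at most $k^2n^{-3}=O(1/n)$.

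There are at most $8n^2$ cells, and each is then empty with probability at most $e^{-n/4}$. The mass of a nonempty cell dominates $\mathrm{Beta}(1,N_{T_2}-1)$. So some cell mass is below $n^{-8}$ with probability at most $8n^2\cdot2n^5\cdot n^{-8}=O(1/n)$.

Given $F$, the ratios $A_{ir}/W_{ir}$ are independent $\mathrm{Beta}(\nu_{ri1},\nu_{ri0})$ variables. A beta density with positive integer parameters is unimodal and bounded by their sum. Hence the density of $A_{ir}$ is at most $2n^5\cdot n^8\le\rho$. $\square$

### A.2 The output determines the secret

For a vector $x$ with coordinates including $\Sigma_3$, put $\mathcal J(x)=\{j:x_{(1,j)}\ge n^{-9}\}$. Say that $z'\in[Z]^{\mathcal J(x)}$ *fits* $x$ if

$$\Big|\sum_{j\in\mathcal J(x)}x_{(i,j)}z'_j-Zx_i\Big|\le Z\delta\quad\text{for all }i\in[n].$$

This can be checked in polynomial time. When the labels are distinct, we also index $z$ by labels.

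**Lemma A.2.** *Whp, for every $x$ with $\|x-y\|_1\le\delta$, the set $\mathcal J(x)$ consists of the founders' labels, and $z$ is the unique vector that fits $x$.*

*Proof.* On the event of Lemma A.1, $y_{(1,j)}$ is at least $n^{-8}/2$ for founders' labels and is zero otherwise. This identifies $\mathcal J(x)$.

By Eqn. 3, the expression inside the absolute value is within $Z\delta$ of $(A(z'-z))_i/2$. So $z$ fits, and any $z'$ that fits satisfies $\|A(z'-z)\|_\infty\le4Z\delta=8n^{-164}$.

Fix a regular $F$ and a nonzero integer vector $z'-z$. Each row satisfies this inequality with probability at most $16n^{-164}\rho=16n^{-150}$, independently of the other rows. There are at most $(2Z)^{4n}=(256n^{148})^n$ possible differences. A union bound gives failure probability $(4096/n^2)^n$. $\square$

### A.3 Embedding an LWE challenge

**Lemma A.3.** *There is an efficient randomized map from $(G,v)\in\mathbb Z_q^{n\times n}\times\mathbb Z_q^n$ and $b\in\{0,1\}$ to a distribution $y^b$ on $\Sigma_3$, with these properties.*

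*(i) If $(G,v)$ is uniform, the law of $y^b$ is within total variation $o(1)$ of the law of the ideal output started from $b$.*

*(ii) If $v=Gs+e$ with $\|s\|_\infty,\|e\|_\infty\le n$, then $y^0$ and $y^1$ can be coupled so that $\|y^0-y^1\|_1\le1/q$ whp.*

*Proof.* **Part 1. The map.** Sample $F$ and $A$. If $F$ is not regular, output $e_\star$. Otherwise write $A=[A_1\mid A_2]$, where $A_2$ is $n\times n$ and almost surely invertible.

Represent $\mathbb Z_q$ by $\{0,\dots,q-1\}$. Put $\tilde G=(G+\Xi)/q$ and $\tilde v=(v+\xi)/q$, where $\Xi$ and $\xi$ have independent uniform entries in $[0,1)$. Build $H\in[0,2)^{n\times(k-n)}$, which has at least $n+1$ columns:

- The first $n$ columns are $\tilde G$ plus a matrix of independent fair bits.
- The other columns, except the last, are independent and uniform.
- The last column is chosen so that $H\mathbf 1\equiv\mathbf 1-2\tilde v\pmod2$.

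With $\Lambda=2n^{17}+1$, define

$$D=(H-\Lambda A_2^{-1}A_1)\bmod2,\qquad A_1'=A_1+A_2D/\Lambda,\qquad A'=[A_1'\mid A_2].$$

Then $A'$ is nonnegative and

$$\Lambda A_2^{-1}A_1'\equiv H\pmod2.\tag{4}$$

If the entries of $A'$ sum to more than 1, output $e_\star$. Otherwise draw $z$ uniformly from $\mathcal Z_b^k$ and output $Y(\mathbf j,A',z)$. Only this last step uses $b$.

**Part 2. A uniform challenge.** Given $F$, the matrix $H$ is uniform and independent of $A$. Hence so is $D$. Condition on $F$, $A_2$ and $D$. The entries of $A_2$ sum to at most 1, so $A_1'$ is obtained by shifting each of the at most $3n^2$ independent entries of $A_1$ by at most $2/\Lambda$.

Shifting a unimodal density bounded by $\rho$ through a distance $a$ changes it by at most $a\rho$ in total variation. So, given $F$, the laws of $A'$ and $A$ differ by at most $6n^2\rho/\Lambda\le3/n$. This proves (i).

**Part 3. An LWE challenge.** Use the same $F$ and $A'$ for both values of $b$. If the map outputs $e_\star$ by either rule, there is nothing to prove.

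Put $\tilde s=\mathbf 1+2(s,0,\dots,0)\in\mathbb Z^{k-n}$. By construction,

$$H\tilde s\equiv\mathbf 1-2\tilde v+2\tilde Gs\equiv\mathbf 1+\epsilon\pmod2,\qquad\epsilon=\frac{2(\Xi s-\xi-e)}q,$$

and $\|\epsilon\|_\infty\le6n^2/q$. By Eqn. 4, $\Lambda A_2^{-1}A_1'\tilde s=f+\epsilon$ for a vector $f$ of odd integers. Therefore $u=(\Lambda\tilde s,-f)$ has only odd entries, and

$$A'u=A_2\epsilon,\qquad\|A'u\|_1\le6n^2/q.$$

We next bound $u$. A unit normal to $n-1$ rows of $A_2$ has a coordinate of size at least $n^{-1/2}$. So the remaining row is within $n^{-17}$ of their span with probability at most $2\rho\sqrt n\,n^{-17}$. Whp this happens for no row. The column norms of $A_2^{-1}$ are the reciprocals of these distances, so its entries are then at most $n^{17}$ in size. Since $\|A_1'\tilde s\|_1\le2n+1$, we get $\|f\|_\infty=O(n^{35})$ and $\|u\|_1=O(n^{36})$.

If $z$ is uniform on $\mathcal Z_0^k$, then $z+u$ is within total variation $\sum_r|u_r+1|/Z=O(1/n)$ of uniform on $\mathcal Z_1^k$. Couple the two secrets to differ by $u$ whp. Eqn. 3 then gives $\|y^0-y^1\|_1\le\|A'u\|_1/Z\le1/q$. $\square$

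Polynomially many bits suffice to compute $y^b$ to accuracy $2^{-n}$ whp. Indeed, $A_2^{-1}$ is polynomially bounded whp, and the continuous quantities that we threshold or reduce modulo 2 are whp not exponentially close to a discontinuity. Eqn. 1 absorbs this error wherever we use the lemma.

### A.4 A time-homogeneous matrix that schedules the bursts

We approximate deterministic times by Erlang's method of stages. Set

$$M=n^6/h^2,\qquad\omega=1/(nM^2),\qquad R=3nM/\omega^2,$$

$$t_1=T_1,\qquad t_2=T_1+T_2,\qquad\tau_1=t_1+\omega,\qquad\tau_2=t_2+\omega,\qquad\tau=\tau_2+h.$$

The numbers $d_1=Rt_1$ and $d_2=Rt_2$ are integers.

**The matrix $\mathcal L^*$.** A letter is a pair of a counter $d\in\{0,\dots,d_2\}$ and a content. The content lies in $\Sigma_0$ if $d=0$, in $\Sigma_1$ if $0<d<d_1$, in $\Sigma_2$ if $d_1\le d<d_2$, and in $\Sigma_3$ if $d=d_2$. Thus $B=n^{\Theta(1)}$. We identify the letters at $d=0$ and $d=d_2$ with their contents.

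A letter with $d<d_2$ increments its counter at rate $R$. When the counter reaches $1$, $d_1$ or $d_2$, the content passes through $K_0$, $K_1$ or $K_2$ respectively. Otherwise the content is unchanged. Letters in $\Sigma_3$ are absorbing.

**A reversible neighbour.** Let $\theta=2BR^2$, and let $\pi$ give each letter a weight proportional to $\theta^d$. For each transition of $\mathcal L^*$, add its reverse at $1/\theta$ times its rate. Then add $(\mathbf 1\pi^T-I)/(2R)$. The result is irreducible, reversible with respect to $\pi$, and within $1/R$ of $\mathcal L^*$.

Let $\Pi x$ record the total mass of letters whose content begins with $(j,z)$, for each $(j,z)\in\Sigma_1$. It has one extra class for the letters in $\Sigma_0$ and $\Sigma_3$.

**Lemma A.4.** *Let $\|\mathcal L-\mathcal L^*\|\le1/R$ and $X_0=e_b$. There is a coupling of $X$, the ideal process started from $b$, and $X'\sim P_h(y,\cdot)$ such that whp*

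$$X_\tau=X',\qquad\|X_\tau-y\|_1\le\delta/2,\qquad\|\Pi X_{\tau_1}-U\|_1\le n^{-4}.$$

*Proof.* **Part 1. The first $M$ levels.** Use the lookdown process. Its first $M$ levels under $\mathcal L$ and under $\mathcal L^*$ can be coupled to agree up to time 1, except with probability $M/R=o(1)$. Under $\mathcal L^*$, give each level a Poisson process of ticks at rate $R$. A level's counter is the number of ticks along its ancestral line, capped at $d_2$.

Consider the three windows $[0,\omega]$, $[t_1-\omega,t_1+\omega]$ and $[t_2-\omega,t_2+\omega]$. Two events hold whp.

- No copying occurs among the first $M$ levels inside a window. This fails with probability at most $5\omega M^2=O(1/n)$.
- At each of the five positive endpoints $t$ of the windows, all $M$ ancestral tick counts differ from $Rt$ by less than $R\omega$. Given the copying events, each count is $\mathrm{Poisson}(Rt)$. By Chebyshev's inequality this fails with probability at most $5M/(R\omega^2)=O(1/n)$.

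On these events, each level applies $K_0$, $K_1$ and $K_2$ exactly once, in the respective windows. The content of a level at the start of the second or third window is that of its ancestor at the end of the previous window. Both events are independent of the random choices made by the kernels.

The ideal process has a lookdown representation with the same copying events, in which every level applies the kernels at times $0$, $t_1$ and $t_2$. Use the same kernel choices in both. Then whp the first $M$ contents at $\tau_1$ and $\tau_2$ equal their ideal counterparts just after $t_1$ and $t_2$. Extend this coupling to the full processes using their conditional laws.

**Part 2. The whole population.** The empirical distribution of $M$ independent draws on $m$ classes has expected $\ell_1$ error at most $\sqrt{m/M}$. Apply this to both processes.

At $\tau_1$, use the $JZ+1$ classes of $\Pi$. The expected error is $O(n^{17}h)$, which gives the third claim. At $\tau_2$, merge all letters outside $\Sigma_3$ into one class. This preserves distances to $y$ and leaves at most $3n^4$ classes, so the expected error is $O(h/n)$. Hence $\|X_{\tau_2}-y\|_1\le h/\sqrt n$ whp. By the Markov property and Eqn. 1, we can continue the coupling so that $X_\tau=X'$ whp.

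**Part 3. The last period.** Run the diffusion from $y$ for time $h$. Letters in $\Sigma_3$ mutate at rate at most $1/R$, so the expected mass outside $\Sigma_3$ stays below $h/R$. The expected $\ell_1$ norm of the drift is therefore at most $2/R+2(R+1)h/R\le1$. The martingale part of each coordinate has variance at most $h$. Thus

$$\mathbb E\|X'-y\|_1\le|\Sigma_3|\sqrt h+2h=O(n^{-202})=o(\delta),$$

and Markov's inequality gives the second claim. $\square$

### A.5 Proof of Theorem 4.1 and Corollary 4.3

**Part (a).** Search for a vector that fits $X_\tau$ and output the parity of one of its entries. By Lemmas A.2 and A.4, this is $x_0$ whp.

**Part (b).** Suppose a circuit of size $S^c$ reads $[X_\tau]_\ell$ and outputs $x_0$ with probability $1/2+\alpha$. Given a challenge $(G,v)$, choose a fair bit $b$ and compute $y^b$ by Lemma A.3. Using Lemma A.5 with error $1/n$, sample $[X']_\ell$ for $X'\sim P_h(y^b,\cdot)$. Accept if the circuit outputs $b$ on this input.

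For a uniform challenge, Lemmas A.3(i) and A.4 show that we accept with probability $1/2+\alpha+o(1)$. For an LWE challenge, Lemma A.3(ii) and Eqn. 1 show that the inputs for $b=0$ and $b=1$ differ in total variation by at most $o(1)+(1+2/h)/q=o(1)$. So we accept with probability $1/2+o(1)$.

This distinguisher has size $(nS^c)^{O(1)}$, which is at most $S$ for small $c$ and large $n$. Hence $\alpha=o(1)$. $\square$

**The corollary.** By part (a), the posterior odds in favour of the true bit tend to infinity in probability. So comparing the estimate in item 1 with 1 would recover $x_0$ with probability $2/3-o(1)$, contradicting part (b).

For item 2, let $\mu_a$ be the law of $X_\tau$ started from letter $a$. Since $d\mu_b=\phi_b\sum_ad\mu_a$, we have $\mu_b(\phi_b<\epsilon/B)\le\epsilon$ for every $\epsilon>0$. So whp $\phi_{x_0}\ge1/(B\log B)$ and $\phi_{1-x_0}\le\phi_{x_0}/2$. Markov's inequality would give $\|\hat\phi-\phi\|_2\le B^{-5/4}$ whp. Comparing $\hat\phi_0$ with $\hat\phi_1$ would then recover $x_0$.

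For item 3, $\nu\sim\mathrm{Multinomial}(\zeta,X_\tau)$. On the classes used at $\tau_2$ in Lemma A.4, the expected sampling error is at most $\sqrt{3n^4/\zeta}=o(\delta)$. So $\|\nu/\zeta-y\|_1\le\delta$ whp, and part (a) holds for $\nu$. Part (b) holds too, because $\nu$ can be sampled efficiently from $[X_\tau]_n$ up to total variation $o(1)$. Now argue as for item 1. $\square$

### A.6 Proof of the upper bound

We show that a coarse rounding of $X_t$ is nearly sufficient, and then use rejection sampling as in Tavaré et al. (1997).

Take $x_0$ uniform on all $B$ letters, so that $\phi(X_t)=\mathbb E[e_{x_0}\mid X_t]$. Fix a simplex-valued version of $\phi$. An average error of $\eta/B$ gives error at most $\eta$ for each letter. Put $\epsilon=\eta/(20B)$.

Let $g=[X_t]_\ell$, let $\bar x$ be a nearest point of the simplex to $g$ in $\ell_1$, and draw $X'\sim P_\kappa(\bar x,\cdot)$. We have $\|\bar x-X_t\|_1\le2B2^{-\ell}$ and $\mathbb E\|X_\kappa-e_{x_0}\|_1\le2R\kappa$. Given $x_0$, compare both $X'$ and $X_t$ with $X_{t+\kappa}$ using Eqn. 1:

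$$\mathrm{TV}(X',X_t)\le(1+2/\kappa)\,2B2^{-\ell}+(1+2/t)\,2R\kappa.$$

This is at most $\epsilon$ for $1/\kappa$ and $2^\ell$ polynomial in $BR(t+1/t)/\eta$.

Let $\bar\phi(g)=\mathbb E[e_{x_0}\mid g]$. Since $X'$ is generated from $g$, and the squared loss is at most 2,

$$\mathbb E\|e_{x_0}-\bar\phi(g)\|_2^2\le\mathbb E\|e_{x_0}-\phi(X')\|_2^2\le\mathbb E\|e_{x_0}-\phi(X_t)\|_2^2+2\epsilon.$$

Orthogonality of conditional expectations gives $\mathbb E\|\phi(X_t)-\bar\phi(g)\|_2^2\le2\epsilon$.

The variable $g$ takes at most $m=(2^\ell+1)^B$ values. Simulate $N=\lceil m/\epsilon\rceil$ independent copies of $(x_0,g)$. Let $\hat\phi$ be the average of $e_{x_0}$ over the copies that match the observed $g$, or the uniform vector if none do.

With $i$ matches, the mean squared error from $\bar\phi(g)$ is at most $2/(1+i)$. Also $\mathbb E[1/(1+\mathrm{Bin}(N,p))]\le1/(Np)$. Summing over the values of $g$ gives $\mathbb E\|\hat\phi-\bar\phi(g)\|_2^2\le2m/N\le2\epsilon$, and so $\mathbb E\|\hat\phi-\phi(X_t)\|_2^2\le8\epsilon$. Generating each copy by Lemma A.5 with error $\epsilon/N$ adds at most $2\epsilon$. $\square$

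### A.7 Proof of the ELBO bound

Let $\Delta=\mathrm{KL}(P\|Q)$, which we may assume finite. From a state $x'$ at time $\tau_1$, read a candidate $\hat z_j=\arg\max_z(\Pi[x']_n)_{(j,z)}$. Let $\mathcal E$ be the event that the candidate read from $X_{\tau_1}$, restricted to $\mathcal J(X_\tau)$, is the unique vector that fits $X_\tau$. Whp the founders have distinct labels and weights at least $n^{-3}$, so Lemmas A.2 and A.4 give $P(\mathcal E)=1-o(1)$.

Let $\alpha(x)$ and $\beta(x)$ be the probabilities of $\mathcal E$ given $X_\tau=x$, under $P$ and $Q$ respectively. The chain rule and data processing give

$$\Delta\ge\mathbb E_P\,\mathrm{KL}\big(\mathrm{Bern}(\alpha)\,\|\,\mathrm{Bern}(\beta)\big)\ge\mathbb E_P[\alpha\log(1/\beta)]-\log2.$$

Whp $\alpha\ge1/2$. By Markov's inequality, with probability at least $3/4-o(1)$ we have $\beta\ge1/m$, where $m=\lceil e^{8(\Delta+1)}\rceil$.

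Take the circuit that simulates $Q$ with $\eta=1/(100m)$. Its conditional error exceeds $1/(2m)$ with probability at most $1/50$. Run it $8m$ times independently on $[X_\tau]_\ell$ and read a candidate from each output. If some candidate, restricted to $\mathcal J([X_\tau]_\ell)$, fits $[X_\tau]_\ell$, output the parity of one of its entries.

Whp both $X_\tau$ and its rounding are within $\delta$ of $y$, so $z$ is the unique vector fitting either. We therefore output $x_0$ with probability at least

$$3/4-1/50-e^{-4}-o(1)>2/3.$$

The circuit has size $(nm)^{O(C+1)}$. By Thm. 4.1(b), this exceeds $S^c$ for all large $n$. Since $\log S=\omega(\log n)$, we conclude that $\Delta=\Omega(\log S)$. $\square$

### A.8 Lemmas

It remains to check that the forward process can be simulated at any precision a network can read. We use the usual urn form of the coalescent and skip over stretches without mutation.

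**Lemma A.5.** *Let $\|\mathcal L\|\le R$ for an integer $R\ge1$. From any starting point, $[X_t]_\ell$ can be sampled within total variation $\eta$ in time polynomial in $B$, $R$, $t+1/t$, $\ell$ and $1/\eta$.*

*Proof.* Place mutation events on each lineage at rate $R$, each applying the kernel $I+\mathcal L/R$. Let $g_k$ be the number of events in a full period with $k$ lineages. The pairs $(E_k,g_k)$ are independent. Each $g_k$ is geometric, with $\Pr(g_k=0)=(k-1)/(k-1+2R)$ and mean $2R/(k-1)$.

**The first $K$ lineages.** Their letters come from a $K$-lineage coalescent run for time $t-\sigma$, where $\sigma=\sum_{k>K}E_k$ is independent of that coalescent and has mean $2/K$. Run it for time $t$ instead. This changes nothing unless $\sigma>t/2$, or a merger or mutation falls in $(t-\sigma,t]$. Splitting on whether more than $m$ lineages remain at time $t/2$ bounds the probability by

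$$\frac4{Kt}+\frac{1+4/t}m+\frac{2(m^2+Rm)}K.$$

This is at most $\eta/4$ for polynomially large $m$ and $K$. Simulate this part directly.

**The remaining lineages.** To pass from $k-1$ to $k$ lineages, duplicate a uniform lineage and then apply $g_k$ mutation events to uniform lineages. Duplications change the frequencies by martingale increments of $\ell_2$ norm at most $\sqrt2/k$. Each mutation changes them by at most $2/k$ in $\ell_1$. So stopping at $K'$ lineages causes an expected $\ell_1$ error of at most $\sqrt{2B/K'}+4R/K'$. Since $\mathrm{TV}([x]_\ell,[x']_\ell)\le2^\ell\|x-x'\|_1$, this costs at most $\eta/4$ for some $K'\ge K$ with $\log K'=O(\ell+\log(KBR/\eta))$.

Only $O(R\log K')$ mutation events are expected before size $K'$. We find the next one by binary search, using

$$\Pr(g_a=\dots=g_{a'}=0)=\prod_{i=0}^{2R-1}\frac{a-1+i}{a'+i}.$$

Between mutations the counts follow a Pólya urn. Its total increment is generated by at most $B$ beta-binomial draws with positive integer parameters. These laws are log-concave with explicit modes. For such laws, the rejection sampler of Devroye (1987) uses $O(1)$ expected evaluations of the mass function. Each evaluation is a ratio of factorials, which Stirling's series gives to the required relative accuracy in polynomial time.

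The expected running time is thus polynomial. Truncating the arithmetic, and aborting runs longer than $4/\eta$ times this expectation, costs at most a further $\eta/2$. $\square$
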